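# Restarting the One-Permutation Simplex Algorithm on the Klee–Minty Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1992 Matoušek simulated the one-permutation variant of the Sharir–Welzl algorithm (Bland's rule with a random order) on a linear program with the pivoting structure of the $d$-dimensional Klee–Minty cube. He noticed that abandoning long runs and starting again saves a little time. We ask how much it saves asymptotically. For his example and his initial basis, we prove that the expected number of basis changes is $\exp((1+o(1))\sqrt{2d/e})$, while the best restarting strategy needs $\exp(\Theta((d\ln d)^{1/3}))$. Restarting thus changes the order of the exponent. On the same example, the move-to-front variant needs $\exp(\Theta(d))$ basis changes, with or without restarts.

## 1 Introduction

The randomized algorithms of Kalai [Kal92] and of Sharir and Welzl [SW92] solve linear programs in a subexponential expected number of steps [MSW96]. They make new random choices throughout the computation. A simpler algorithm orders the constraints randomly once, and then always brings the first violated constraint into the basis. This *one-permutation* variant is Bland's rule with a random order. The *move-to-front* variant, modeled on [Wel91], also moves the entering constraint to the head of the list.

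Matoušek [Mat92] tested both variants on a linear program with $d$ variables and $2d$ constraints, which the Sharir–Welzl algorithm solves with $O(d^2)$ expected basis changes. His measurements grew a little more slowly than $e^{\sqrt d}$ for the first variant, and perhaps exponentially for the second. He left their analysis open.

The bases and basis changes of this example form the directed graph of the Klee–Minty cube [KM72]. On that cube, Bland's rule with a suitable fixed order is exponential [AC78]. The rules Random-Facet and Random-Edge are at most quadratic [GHZ98], and for Random-Edge this is tight [BP07]. Friedmann, Hansen and Zwick [FHZ14] proved a lower bound of $2^{\tilde\Omega(\sqrt n)}$ for Bland's rule with a random order, using specially constructed shortest path problems with $n$ constraints. For the cube itself we know of no earlier superpolynomial lower bound or subexponential upper bound for either variant.

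Our question comes from a side remark in [Mat92]. The running times measured for $d=80$ were so skewed that the mean could be somewhat reduced by stopping a long run and starting over with a new permutation. This led Matoušek to ask which algorithms profit from restarts. One would expect a constant or polynomial gain here. Can restarting change the growth of the *logarithm* of the running time?

It can. Let $T_d$ be the number of basis changes of the one-permutation variant on this example, started from the basis used in the experiments. In Section 4 we prove

$$\mathbf E\,T_d=\exp\left((1+o(1))\sqrt{2d/e}\right).$$

In particular, the ordinary cube gives a bound of the type proved in [FHZ14], without the logarithmic loss in the exponent. In Section 5 we show that $T_d=e^{\Theta(\sqrt d)}$ with probability tending to 1. Nevertheless, the best restarting strategy has expected cost

$$\exp\left(\Theta\big((d\ln d)^{1/3}\big)\right).$$

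The gain therefore comes from rare, very short runs, whose probability we determine up to a constant factor in the exponent. In Section 6 we show that move-to-front is exponential on the example, from the same basis or a random one, and that restarts do not change this.

The proofs build up the sequence of basis changes one coordinate at a time. The constant $e$ under the square root comes from the stationary distribution of a Markov chain that governs this construction. One estimate counts monotone subsequences of a random permutation [LP81], a device familiar from work on Random-Facet [Gär02, FHZ14]. For restarting we use the framework of Luby, Sinclair and Zuckerman [LSZ93].

## 2 The example and an insertion process

Put $x_0=1$. The problem is to find the lexicographically smallest $(x_1,\dots,x_d)$ satisfying

$$h_k^0:\ x_k\ge 1-x_{k-1},\qquad h_k^1:\ x_k\ge x_{k-1}\qquad(k=1,\dots,d).\tag{1}$$

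We recall its structure from [Mat92]. A basis has the form $\{h_1^{r_1},\dots,h_d^{r_d}\}$. Its solution $x$ is a 0/1 vector, with $x_k=1$ iff $r_k=x_{k-1}$. The constraint $h_k^p$ is violated iff $p=x_{k-1}\ne r_k$. Bringing it into the basis is called a *change at index $k$*. This complements $r_k$ and each of $x_k,\dots,x_d$. The optimal basis has all $r_k=1$. As in [Mat92], we start from $B_0=\{h_1^0,\dots,h_d^0\}$.

To obtain the random order, give each $h_k^p$ an independent *priority* $u_k^p$, uniform in $(0,1)$. The violated constraint with the smallest priority enters. We let the priorities be defined for all $k\ge1$.

The changes at indices at most $k$ form exactly the run of the algorithm in dimension $k$. Let $W_k$ be the word listing the priorities of the constraints entering in that run, followed by a final letter 1. Thus $W_0=(1)$ and $T_d=|W_d|-1$. By a *letter* we mean a particular occurrence in the word.

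The *label* of a letter in $W_k$ is the value of $x_k$ just before the corresponding change. The final letter has label 1. Labels alternate along the word.

**Lemma 2.1** *The word $W_k$ arises from $W_{k-1}$ by the following procedure, called step $k$.*

> *Set the state $r$ to 0 and scan $W_{k-1}$ from left to right. A letter $g$ with label $p$ is a* hit *if $g>u_k^p$. At a hit with $p\ne r$, insert $u_k^p$ immediately in front of $g$ and set $r:=p$.*

*In $W_k$, the inserted letters have label 0 and the hits have label 1.*

**Proof:** Consider the period between the change represented by $g$ and the preceding change at an index below $k$ (or the start). Throughout this period $x_{k-1}=p$. Moreover, $g$ is the smallest priority of a violated constraint of index below $k$, or there is no such constraint and $g=1$. So $h_k^p$ enters during the period iff $r_k\ne p$ and $u_k^p<g$, and $h_k^{1-p}$ does not enter. Before $h_k^p$ enters we have $x_k=0$. If $g$ is a hit, the period ends with $r_k=p$, that is, with $x_k=1$. $\square$

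We write $a_k<b_k$ for the two priorities of step $k$, often omitting the index. The letters inserted in a step are alternately copies of these two. Since the final letter is always a hit, at least one copy of $u_k^1$ is inserted.

Let $t\in(0,1)$ be different from the priorities of the steps performed so far, and let $g>t$ be a letter other than the final one. The *$t$-gap* of $g$ consists of the letters strictly between $g$ and the next letter exceeding $t$. These two letters are its *ends*. We number positions starting with 0 at $g$. A gap is *odd* or *even* according to its number of letters.

The *height* of an odd gap is its largest letter in an odd position. The height of an even $t$-gap is defined to be $t$.

A new letter exceeding $t$ is inserted just in front of a larger letter. So its own gap is empty, and its insertion does not alter the contents of any old gap. We can therefore follow each gap from step to step.

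**Lemma 2.2** *Consider a step with priorities $a<b$ and a $t$-gap of height $m$ whose left end has label $p$. Put $v=u^p$ and $w=u^{1-p}$.*

*(i) If $b<t$, then afterwards the gap is odd, both ends have label 1, the letters added to the gap are in odd positions, and the height is at most $b$. If the gap was odd and $w>m$, it is unchanged. If it was odd and $w<m$, it receives both $v$ and $w$, and its height becomes $b$.*

*(ii) If $b>t$, the gap receives at most one letter, a copy of $a$.*

*(iii) In both cases, the first letter added, if any, is $w$. It goes in front of the first letter in an odd position that exceeds $w$, which may be the right end.*

*(iv) For a $b$-gap of the word before the step, a copy of $b$ is inserted in front of the right end iff $a<m$ and $b=u^{p'}$, where $p'$ is the label of the right end.*

**Proof:** The scan compares the letters in even positions with $v$ and those in odd positions with $w$.

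Suppose $b<t$. Both ends are hits, so they get label 1 and the gap becomes odd. Its odd positions then hold exactly its letters of label 0. These are inserted letters or non-hits, so they are at most $b$. The scan enters the gap in state $p$, which gives (iii). An odd gap with $w>m$ has no hit in an odd position, so nothing is inserted. If $w<m$, then $w$ is inserted, and $v$ follows at the right end at the latest. This proves (i).

Suppose $b>t$. Only letters below $t$ can be added to the gap. If $v<t<w$, the scan enters in state $p$ and keeps that state inside the gap, so nothing is added. If $w<t<v$, the gap contains no hit in an even position. A letter can then be added only at the first hit in an odd position. This proves (ii) and the rest of (iii).

In (iv), the condition $b=u^{p'}$ is clearly necessary, so assume it. The scan enters in state $p$. If the gap is odd, then $p'=p$ and $w=a$, and the scan reaches the right end in state $1-p$ iff $a<m$. If it is even, then $p'=1-p$ and $w=b$. The scan reaches the right end in state $p$, so $b$ is inserted, and indeed $a<b=m$. $\square$

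Let $n_k(t)$ be the expected number of $t$-gaps in $W_k$, which is the expected number of letters in $(t,1)$. Let $q_k(t)$ be the expected sum of their heights. Then $q_k(t)\le t\,n_k(t)$, and

$$\int_t^1q_k(s)\,ds\ \le\ n_{k+1}(t)-n_k(t)\ \le\ \int_t^1\big(q_k(s)+2(s-t)\,n_k(s)\big)\,ds+3.\tag{2}$$

Indeed, by (iv) the left-hand side is the expected number of copies of $b$, with $b>t$, inserted at right ends of $b$-gaps. At most one more copy is inserted, in front of the first letter exceeding $b$. By alternation, the number of copies of $a$ is at most the number of $b$-gaps plus 2. Finally, the event $t<a<b$, $b\in ds$ has probability $2(s-t)\,ds$.

## 3 Gaps of small height

A gap of very small height can stay unchanged for a long time. We show that such gaps are caused by rare patterns in the priorities, and that the same patterns account for all gaps.

Fix $0<\delta<\varepsilon\le 1/2$. In this section, constants depend on $\varepsilon$ only. A step is *low* if $b<\varepsilon$. *Time $k$* is the moment after step $k$.

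Fix also an *origin* $k_0\ge0$. For $j>k_0$, let $i_0$ be the last low step with $k_0<i_0<j$, or $i_0=k_0$ if there is none. Let $y_j$ be the second smallest priority in steps $i_0+1,\dots,j$. We say that step $j$ *blocks* a time $k\ge j$ if

- $y_j<\delta$, and
- there is no $i$ with $j<i<k$ such that steps $i$ and $i+1$ are low and $u_{i+1}^0<y_j$.

Whether time $k$ is blocked depends only on steps $k_0+1,\dots,k$.

**Lemma 3.1** *Step $j$ blocks time $k$ with probability $O(\min(\delta^2,(k-j)^{-2}))$. Hence time $k$ is blocked with probability $O(\delta)$.*

**Proof:** Summing over $\nu=j-i_0$ and over the choice of two small priorities, we get

$$\Pr(y_j<y)\le\sum_{\nu\ge1}\binom{2\nu}{2}y^2(1-\varepsilon^2)^{\nu-3}=O(y^2).$$

This gives the bound $O(\delta^2)$. It also gives $\mathbf E\,e^{-\lambda y_j}=O(\lambda^{-2})$ for $\lambda>0$. Given $y_j<\delta$, each of $\lfloor (k-j)/2\rfloor$ disjoint pairs of consecutive steps prevents the blocking independently with probability $\varepsilon^3y_j$. For $k-j\ge2$ we take $\lambda=\varepsilon^3\lfloor(k-j)/2\rfloor$. The last statement follows by summing over $j$. $\square$

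**Lemma 3.2** *Let $t\ge\varepsilon$, and consider a $t$-gap created in step $k_0$ or later. Suppose that the first letter ever added to it, if any, is at least $\delta$. Then its height is at least $\delta$ at every unblocked time at which it exists.*

**Proof:** Suppose its height at time $k$ is $m<\delta$. Then the gap is odd. Let $j\le k$ be the last step that added letters to it. We claim that $m\ge y_j$.

If step $j$ added at least two letters, then $b_j<t$ and one of them is $b_j$. Lemma 2.2(i) gives $m\ge b_j\ge y_j$.

Otherwise step $j$ added a single letter $z$, in an odd position, to an even gap. That gap was not empty, since $z\le m<\delta$. So it had last been changed in some step $i<j$. By Lemma 2.2, step $i$ added a single letter $z'$ to an odd gap, and none of the steps $i,\dots,j-1$ is low. Thus $\max(z,z')\ge y_j$.

If $z>z'$, then $m\ge z\ge y_j$. Suppose $z<z'$. Before step $j$, the letter $z'$ is in an odd position and is immediately followed by a larger letter $g'$ of the gap. By (iii), $z$ is inserted to the left of $z'$. This moves $g'$ to an odd position, so $m\ge g'>z'\ge y_j$. The claim is proved.

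In particular, $y_j<\delta$. Suppose that $j<i<k$, steps $i$ and $i+1$ are low, and $u_{i+1}^0<y_j$. After step $i$ the left end has label 1. In step $i+1$ we then have $w=u^0_{i+1}<m$, so the gap receives letters, contrary to the choice of $j$. Hence $j$ blocks $k$. $\square$

**Corollary 3.3** *For $t\ge\varepsilon$, the expected number of $t$-gaps of height below $\delta$ in $W_k$ is $O(\delta)\,n_k(t)$.*

**Proof:** For the gaps created in step $k_0\le k$, use the origin $k_0$. Each of them receives its first letter no later than the next low step. A priority below $\delta$ occurs after $k_0$ and no later than that step with probability at most $2\delta/\varepsilon^2$. Time $k$ is blocked with probability $O(\delta)$. Both events are independent of the number of gaps created in step $k_0$. Now apply Lemma 3.2 and sum over $k_0$. $\square$

## 4 The expected running time

By (2), we need to know the average height of a $t$-gap. It turns out to be close to $t/e$.

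Lemma 2.2(i) suggests a Markov chain on $(0,t)$. In state $\mu$, draw $v,w$ independently and uniformly from $(0,1)$, and apply the rule

$$\text{if } v<t \text{ and } w<\mu, \text{ jump to }\max(v,w);\text{ otherwise stay.}\tag{3}$$

We claim that the distribution

$$\Pr(\mu>ty)=(1-y)e^{-y}\qquad(0\le y\le1)\tag{4}$$

is stationary. Under (4), $\mu/t$ has density $(2-y)e^{-y}$. The probability of a jump starting in $(0,ty]$ is

$$t^2\int_0^y z(2-z)e^{-z}\,dz=t^2y^2e^{-y}.$$

The probability of a jump ending in $(0,ty]$ is

$$ty\cdot\mathbf E\min(\mu,ty)=t^2y\int_0^y(1-z)e^{-z}\,dz=t^2y^2e^{-y}.$$

These agree, which proves the claim. The mean of (4) is $t\int_0^1(1-y)e^{-y}dy=t/e$.

**Lemma 4.1** *For every $\varepsilon\in(0,1/2]$ there is a $K$ such that for all $k\ge K$ and $t\in[\varepsilon,1)$,*

$$\Big|q_k(t)-\frac te\,n_k(t)\Big|\le\varepsilon\,n_k(t)+2\big(n_k(t)-n_{k-K}(t)\big)+K.$$

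**Proof:** We choose $\delta<\varepsilon$ and an even $K$ below. Call a $t$-gap *old* if it exists at time $k-K$. Call it *disturbed* if it receives a letter in a step $j\in(k-K,k]$ with $b_j>t$.

Such a step inserts at most one more copy of $a_j$ than of $b_j$, and each copy of $b_j$ creates a new $t$-gap. By Lemma 2.2(ii), the expected number of gaps that are new or disturbed is therefore at most $2(n_k(t)-n_{k-K}(t))+K$.

Condition on the first $k-K$ steps and fix an old gap, with height $m_j$ at time $j$. Let $(v_j,w_j)$ be the priorities of step $j$, named as in Lemma 2.2. The naming is determined by the earlier steps, so these pairs are independent and uniform. Draw $\mu_{k-K}$ independently from (4), and let $\mu_j$ evolve by (3) using $(v_j,w_j)$. Then $\mathbf E\mu_k=t/e$.

Let $\tau$ be the first step after $k-K$ with $b_\tau<t$. Suppose that $\tau\le k$ and the gap is undisturbed. Neither the gap nor $\mu$ changes before step $\tau$. By Lemma 2.2(i) and (iii), the gap is odd at time $\tau$, and

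$$\min(m_\tau,\mu_\tau)\ge\min(m_{k-K},\mu_{k-K},w_\tau).$$

From then on, both $m_j$ and $\mu_j$ obey (3). If only the larger one jumps, it lands above the smaller one. Thus their minimum stays fixed until a step in which both jump, and after that they coincide.

We have $\Pr(\mu_{k-K}<\delta)\le2\delta/\varepsilon$ and $\Pr(w_\tau<\delta)\le\delta/\varepsilon$. The probability that $\tau>k-K/2$ is at most $(1-\varepsilon\delta)^{K/2}$. The same bound holds for the probability that none of the $K/2$ steps after $\tau$ has $v<t$ and $w<\delta$. So if $m_{k-K}\ge\delta$, then

$$\Pr(\text{the gap is undisturbed and } m_k\ne\mu_k)\le 3\delta/\varepsilon+2(1-\varepsilon\delta)^{K/2}.$$

Corollary 3.3 bounds the number of gaps with $m_{k-K}<\delta$. Choose $\delta$ small and then $K$ large. The expected number of old undisturbed gaps with $m_k\neq\mu_k$ is then at most $\varepsilon n_k(t)$. All heights and states lie in $[0,1]$, so the lemma follows. $\square$

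**The upper bound.** Fix $\varepsilon$, let $C$ denote constants depending on $\varepsilon$, and put $\rho(t)=t/e+\varepsilon$. Since $n_k(t)$ is nondecreasing in $k$, inequality (2) gives

$$n_k(t)-n_{k-K}(t)\le3K\Big(\int_t^1n_k(s)\,ds+1\Big).$$

Lemma 4.1 now yields

$$q_k(t)\le\rho(t)n_k(t)+C\Big(\int_t^1n_k(s)\,ds+1\Big).$$

This also holds for $t<\varepsilon$, because $q_k(t)\le tn_k(t)$, and for $k<K$, because $n_k(t)\le2^K$. Substituting into (2), we obtain

$$n_{k+1}(t)\le n_k(t)+\int_t^1\big(\rho(s)+C(s-t)\big)n_k(s)\,ds+C.\tag{5}$$

Put $\psi(t)=\int_t^1\rho(s)\,ds$ and $\lambda=\sqrt{d/\psi(0)}$. For $s\ge t$ we have $\psi(s)\le\psi(t)-\varepsilon(s-t)$. Hence

$$\int_t^1\big(\rho(s)+C(s-t)\big)e^{\lambda\psi(s)}ds\le\gamma\, e^{\lambda\psi(t)},\qquad\text{where }\gamma=\frac1\lambda+\frac C{(\varepsilon\lambda)^2}.$$

Induction in (5) gives $n_k(t)\le Ck(1+\gamma)^ke^{\lambda\psi(t)}$. Taking $k=d$ and letting $t\to0$, we get

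$$\mathbf E\,T_d=O\Big(d\,e^{2\sqrt{d\psi(0)}}\Big),\qquad\psi(0)=\frac1{2e}+\varepsilon.\tag{6}$$

**The lower bound.** Fix a small $\varepsilon$. Put $\sigma(t)=\max(t/e-3\varepsilon,0)$ for $t\le1-\varepsilon$, and $\sigma(t)=0$ otherwise. By Corollary 3.3, there is a $\beta=\beta(\varepsilon)\in(0,1)$ with $q_j(t)\ge\beta n_j(t)$ for all $j$ and all $t\ge\varepsilon$. Set $k_1=\lceil K/\varepsilon^2\rceil$ and $H=\lceil2K/(\beta\varepsilon)\rceil$. We claim that

$$\sum_{j=k}^{k+H-1}q_j(t)\ge H\sigma(t)\,n_k(t)\qquad(k\ge k_1).\tag{7}$$

We may assume $\sigma(t)>0$, and we omit the argument $t$. Each $u_j^1$ with $j\le k$ occurs in $W_k$, so $n_k\ge\varepsilon k$ and $K\le\varepsilon n_k$.

The terms with $n_j>n_k/\beta$ satisfy $q_j\ge n_k$. The remaining indices form an interval $k\le j\le j^*$. For them, Lemma 4.1 gives

$$q_j\ge(t/e-2\varepsilon)n_k-2(n_j-n_{j-K}).$$

The subtracted terms telescope to at most $2Kn_{j^*}\le2Kn_k/\beta\le\varepsilon Hn_k$. This proves (7).

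By (2) and (7), for $k\ge k_1$ we have

$$n_{k+H}(t)\ge n_k(t)+H\int_t^1\sigma(s)n_k(s)\,ds.$$

Put $\varphi(t)=\int_t^1\sigma(s)\,ds$. For $t\le1-\varepsilon$ we have $n_{k_1}(t)\ge1$, and induction on $i$ gives

$$n_{k_1+iH}(t)\ge\sum_{\nu=0}^i\binom i\nu\frac{(H\varphi(t))^\nu}{\nu!}.$$

Take $i=\lfloor(d-k_1)/H\rfloor$, let $t\to0$, and keep only the term $\nu=\lfloor\sqrt{d\varphi(0)}\rfloor$. By Stirling's formula,

$$\mathbf E\,T_d\ge\frac{((i-\nu)H\varphi(0))^\nu}{(\nu!)^2}=e^{(2-o(1))\sqrt{d\varphi(0)}}.\tag{8}$$

As $\varepsilon\to0$, both $\varphi(0)$ and $\psi(0)$ tend to $1/(2e)$. So (6) and (8) prove the following.

**Theorem 4.2** *On example (1) with initial basis $B_0$, the expected number of basis changes of the one-permutation variant is $\exp\big((1+o(1))\sqrt{2d/e}\big)$.* $\square$

Table 1 compares this with the measurements in [Mat92].

| $d$ | 20 | 40 | 60 | 80 | 100 | 120 |
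|---|---|---|---|---|---|---|
| measured mean | 102.2 | 667.8 | 2635 | 8166 | 21760 | 52600 |
| mean divided by $e^{\sqrt{2d/e}}$ | 2.2 | 2.9 | 3.4 | 3.8 | 4.1 | 4.4 |

Table 1: Matoušek's means of $10^5$ runs.

## 5 Short runs and restarting

A step with two very small priorities makes the heights of all gaps at ordinary levels small at once. The growth of the word then has to begin anew. We obtain short runs by asking for such steps at regular intervals.

**Lemma 5.1** *Let $\ell\ge2$ be an integer and $J=\lceil d/\ell\rceil$. Then*

$$\Pr\big(T_d\le6\cdot2^Je^{\sqrt{8\ell}}\big)\ge\tfrac12(e\ell)^{-2J}.$$

**Proof:** Divide the first $J\ell$ steps into $J$ phases of length $\ell$, and put $\delta=1/\ell$. We condition on the event that in every phase both priorities of the first step are below $\delta$, and all other priorities are above $\delta$. This event has probability $(\delta^2(1-\delta)^{2\ell-2})^J\ge(e\ell)^{-2J}$.

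Consider one phase. For $t>\delta$, let $A(t)$ be the current number of $t$-gaps of height above $\delta$, and put $Z(t)=2A(t)+3$. After the first step, $A(t)=0$ by Lemma 2.2(i).

By (iv), a later step of the phase inserts at most $A(b)+1$ copies of $b$, and hence at most $Z(b)$ letters. For $t>b$, it creates no $t$-gap and leaves those of height at most $\delta$ unchanged. So $Z(t)$ does not grow. For $t<b$, each inserted letter creates or alters at most one $t$-gap. So $Z(t)$ grows by at most $2Z(b)$.

Let $z_j$ be the value of $Z(b_j)$ just before step $j$. With $i,j$ ranging over the later steps of the phase, we have shown that

$$z_j\le3+2\sum_{i<j,\ b_i>b_j}z_i.$$

Consequently $\sum_jz_j$ is at most the total weight of the nonempty decreasing subsequences of $(b_j)$, where a subsequence of length $\nu$ has weight $3\cdot2^{\nu-1}$. Under our conditioning these $b_j$ are independent and identically distributed. Hence

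$$\mathbf E\sum_jz_j\le\frac32\sum_\nu\binom\ell\nu\frac{2^\nu}{\nu!}\le\frac32\sum_\nu\frac{(2\ell)^\nu}{(\nu!)^2}\le\frac32e^{\sqrt{8\ell}}.$$

The first step of a phase at most doubles the length of the word. So the conditional expectation of $|W_{J\ell}|$ is at most $2^J(1+\frac32e^{\sqrt{8\ell}})\le3\cdot2^Je^{\sqrt{8\ell}}$. Markov's inequality finishes the proof. $\square$

We paid a factor polynomial in $\ell$ for each phase. The next lemma shows that this cannot be avoided.

**Lemma 5.2** *There is a $c>0$ with the following property. For all $k_0\geq 0$ and all large $\ell$, there is an event of probability $1-O(\ell^{-1/2})$, determined by steps $k_0+1,\dots,k_0+\ell$, on which $T_{k_0+\ell}\ge2^{c\sqrt\ell}$.*

**Proof:** We use Section 3 with $\varepsilon=1/2$ and origin $k_0$. Fix $\delta$ so small that any given time is blocked with probability at most $1/8$. Call $k\in(k_0,k_0+\ell-2]$ *good* if

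- step $k$ is low and time $k$ is not blocked,
- $u^0_{k+1}<\delta$ and $u^1_{k+1}>1/2$, and
- both priorities of step $k+2$ lie in $(\delta,1/2)$.

This has probability at least $\alpha=\delta(1/2-\delta)^2/16$.

*There are many good indices.* Put $D=\lceil\sqrt\ell\rceil$. Call $k$ *nearly good* if it satisfies the same conditions with the origin $\max(k_0,k-2D)$. This also has probability at least $\alpha$, and it depends only on the steps in $(k-2D,k+2]$. So the number of nearly good indices has variance $O(\ell D)$.

If $k$ is nearly good but not good, then either some $j\le k-D$ blocks it, or $k-2D>k_0$ and no step in $(k-2D,k-D]$ is low. By Lemma 3.1, this has probability $O(1/D)$. The inequalities of Chebyshev and Markov now show that at least $\alpha\ell/2$ indices are good, with probability $1-O(\ell^{-1/2})$.

*They contain a long decreasing sequence.* The numbers $\min(u_j^p,1/2)$ determine which indices are good. Given these numbers, the values $u^1_{k+1}$ for good $k$ are independent and uniform in $(1/2,1)$.

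Let $M=\lfloor\sqrt{\alpha\ell/2}\rfloor$. Form $M$ consecutive groups of $M$ good indices, and cut $(1/2,1)$ into $M$ equal intervals. The $i$th group has a value in the $i$th interval from the top with probability at least $1-1/e$, independently for different $i$. So with probability $1-e^{-\Omega(M)}$ there are good indices $j_1<\dots<j_\nu$, with $\nu\ge M/2$, whose values $s_i=u^1_{j_i+1}$ decrease. Note that $j_{i+1}\ge j_i+2$, since step $j_i+1$ is not low.

*Each of these indices causes a doubling.* We show that the steps $j_1+1,\dots,j_i+1$ together insert at least $2^{i-1}$ letters of value at least $s_i$. For $i=1$ this holds because every step inserts a copy of its $u^1$.

For the induction, consider the $s_{i+1}$-gap of one of these letters. The step after its creation is low and has both priorities above $\delta$. So the first letter added to the gap exceeds $\delta$. By Lemma 3.2, the height at time $j_{i+1}$ is at least $\delta$. The right end then has label 1, since step $j_{i+1}$ is low. By Lemma 2.2(iv), the next step inserts a copy of $s_{i+1}$ in front of that end. Different gaps yield different copies, so the number of letters doubles.

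Thus $T_{k_0+\ell}\ge2^{M/2-1}$. $\square$

**Theorem 5.3** *For the one-permutation variant on (1) with initial basis $B_0$, there are constants $c_0,C_0>0$ such that, for large $d$ and uniformly in $C_0d^{1/3}\le L\le c_0\sqrt d$,*

$$\Pr(T_d\le e^L)=\exp\Big(-\Theta\Big(\frac{d\ln d}{L^2}\Big)\Big).$$

**Proof:** For the lower bound, use Lemma 5.1 with $\ell=\lfloor L^2/32\rfloor$. Then $\sqrt{8\ell}\le L/2$ and $J=O(d/L^2)$. If $C_0$ is large enough, we also have $6\cdot2^J\le e^{L/2}$.

For the upper bound, take $\ell=\Theta(L^2)$ with $2^{c\sqrt\ell}>e^L$. If $c_0$ is small enough, then $\ell\le d$. Apply Lemma 5.2 to $\lfloor d/\ell\rfloor$ disjoint blocks of steps. The resulting events are independent, and $T_d\le e^L$ requires all of them to fail. This has probability at most $(O(\ell^{-1/2}))^{\lfloor d/\ell\rfloor}$.

In both cases $\ln\ell=\Theta(\ln d)$. $\square$

Taking $L=c_0\sqrt d$, and using Theorem 4.2 with Markov's inequality, we see that $T_d=e^{\Theta(\sqrt d)}$ with probability $1-d^{-\Omega(1)}$.

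A *restarting strategy* is a sequence of cutoffs $\tau_1,\tau_2,\ldots\in\{1,2,\dots,\infty\}$. The $i$th attempt starts from $B_0$ with a new random permutation, and is abandoned if it has not finished after $\tau_i$ basis changes. The cost is the total number of basis changes until an attempt finishes. By [LSZ93], a constant cutoff is optimal, and the least expected cost is

$$R_d=\inf_{\tau\ge1}\frac{\mathbf E\min(T_d,\tau)}{\Pr(T_d\le\tau)}.$$

Let $X\ge1$ and $P=\Pr(T_d\le X)$. The cutoff $\lfloor X\rfloor$ costs at most $X/P$. Any cutoff $\tau\le X$ costs at least $1/P$, and any larger one costs at least $X(1-P)$. Hence

$$\min\big(1/P,\ X(1-P)\big)\le R_d\le X/P.\tag{9}$$

Take $X=e^L$ with $L=(d\ln d)^{1/3}$. Theorem 5.3 gives $P=e^{-\Theta(L)}$, and we have the answer to our question.

**Theorem 5.4** *On example (1) with initial basis $B_0$, the one-permutation variant with an optimal restarting strategy makes $\exp\big(\Theta((d\ln d)^{1/3})\big)$ basis changes in expectation. The constant cutoff $\lfloor\exp((d\ln d)^{1/3})\rfloor$ achieves a bound of this form.* $\square$

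## 6 The move-to-front variant

Now the priorities determine only the initial list. The first violated constraint in the list enters the basis and moves to the front. A constraint is *fresh* until its first such move. The fresh constraints stand at the end of the list, in the order of their priorities. As before, the changes at indices at most $k$ form a run of the algorithm in dimension $k$, which we call the *$k$-run*.

**Lemma 6.1** *Suppose that three consecutive changes of the $k$-run have indices $k,j,k$, where $j<k$. Then every later change at an index below $k$ is immediately followed, in the $k$-run, by a change at $k$.*

**Proof:** After the three changes, $x_j=x_k=1$. Restricted to indices at most $k$, the list begins with the basis constraint of index $k$, the basis constraint of index $j$, and the other constraint $h$ of index $k$.

The next change of the $k$-run, if any, is at an index $j'\notin\{j,k\}$, and it makes $h$ violated. The three constraints now ahead of $h$ all belong to the basis. So $h$ enters next. The last three indices are then $k,j',k$, and we can repeat the argument. $\square$

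Let the initial basis be $B_0$ or uniformly random. Call a block of indices $i,\dots,i+4$ *active* if initially $r_{i+1}=\dots=r_{i+4}=0$, and both priorities of each index lie in the interval shown:

| index | $i$ | $i+1$ | $i+2$ | $i+3$ | $i+4$ |
|---|---|---|---|---|---|
| interval | $(0,\frac15)$ | $(\frac35,\frac45)$ | $(\frac25,\frac35)$ | $(\frac45,1)$ | $(\frac15,\frac25)$ |

Choose $\lfloor d/10\rfloor$ disjoint blocks in $(d/2,d]$. They are active independently, each with a constant positive probability. So with probability $1-e^{-\Omega(d)}$ there are $\Omega(d)$ active blocks, and there is also an index $z\le d/2$ with $r_z=0$ initially and $u_z^1>4/5$. Assume both. The constraint $h_z^1$ belongs to the optimal basis, so it must enter. Let $E$ be the change in which it first does.

Consider an active block. Whenever a fresh constraint of priority above $1/5$ enters, we have $x_i=1$, since both constraints of index $i$ precede it. If no change at $i+1,\dots,i+4$ has yet occurred, this forces

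$$(x_{i+1},\dots,x_{i+4})=(0,1,0,1).$$

In that situation $h_{i+1}^1$ is violated, and it precedes both $h_z^1$ and $h_{i+3}^1$ while these are fresh. Hence the first change at any of $i+1,\dots,i+4$ occurs before $E$, and its index is $i+1$.

At that moment, all violated constraints of index at most $i$ are fresh and have priority above $3/5$. The $(i+4)$-run therefore continues as follows, where the arrows show the indices of the changes:

$$0101\xrightarrow{\,i+1\,}1010\xrightarrow{\,i+4\,}1011\xrightarrow{\,i+2\,}1100\xrightarrow{\,i+4\,}1101.$$

So the hypothesis of Lemma 6.1, with $k=i+4$, is met before $E$.

Let $S_k$ count the changes at indices at most $k$ from $E$ on, including $E$. Then $S_z\ge1$, the sequence $S_k$ is nondecreasing, and $S_{i+4}\ge2S_{i+3}$ for every active block. Thus $S_d\ge2^{\Omega(d)}$. On the other hand, no run has more than $2^d$ changes, because $x$ increases lexicographically. Applying (9) to this running time, we obtain the last result.

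**Theorem 6.2** *On example (1), with a random initial order and with initial basis $B_0$ or a uniformly random one, the move-to-front variant makes $e^{\Theta(d)}$ basis changes with probability $1-e^{-\Omega(d)}$. Every restarting strategy using independent such runs has expected cost $e^{\Omega(d)}$.* $\square$

## 7 Discussion and open problems

Our upper bounds for the one-permutation variant concern example (1) with the basis $B_0$. They say nothing about arbitrary linear programs. It also matters that a restart returns to the initial basis. If one keeps the current basis and draws a new permutation after every change, one obtains Random-Edge, which is at most quadratic on the cube [GHZ98].

Theorem 4.2 determines the constant in the exponent for the mean, but not for a typical run. Its proof suggests that $\ln T_d$ behaves like the logarithm of the number of decreasing subsequences in a random permutation of length $d/(2e)$. We have not proved this, and we do not know whether $(\ln T_d)/\sqrt d$ converges in probability. The constants in Theorems 5.4 and 6.2 also remain to be found.
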